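\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}

\title{The Price of a Fixed Threshold for Platooning\\ under Correlated Platoon Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trucks at a highway station pay one unit per slot of waiting, and either join a passing platoon for free or leave alone at cost $\kappa$. Gomides, Kranakis, Lambadaris and Viniotis showed that a fixed queue-length threshold minimizes the average cost when trucks and platoons arrive as independent Bernoulli processes. We determine how much of this result survives when the trucks remain Bernoulli with rate $p$ and the platoons form an arbitrary stationary process of rate $q$, independent of the trucks. For fixed $0<p\le q<1$ and $\kappa\to\infty$, the worst-case ratio between the cost of the best fixed threshold and the optimal cost is
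\[
(1+o(1))\,\big(p(1-p)\kappa/4\big)^{1/4}.
\]
The lower bound comes from a finite-state Markov-modulated platoon process that depends on $\kappa$. The matching upper bound holds even against a station that knows all platoon times in advance. The ratio is bounded if $p>q$, and it is at most $9$ if the times between platoons are i.i.d.\ and $\kappa p(1-p)\ge1$. Finally, redrawing the threshold at random in every slot costs at most four times the optimum plus two, for every such platoon process.
\end{abstract}

\section{Introduction}

A truck saves fuel by driving closely behind other trucks. A truck at a highway station can obtain this saving by waiting for a platoon to pass, but waiting is also costly, so the station needs a rule for giving up. The simplest rule is a fixed threshold: use every platoon, and send a truck alone whenever the queue would exceed $m$. Gomides, Kranakis, Lambadaris and Viniotis \cite{GKLV} proved that such a rule is optimal for the average cost when trucks and platoons arrive as independent Bernoulli processes.

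Highway traffic has peaks, timetables and interruptions. Under such traffic one does not expect a fixed threshold to be exactly optimal, but one may hope that a well-tuned threshold is within a constant factor of the optimum. We show that this is false, and we find the worst-case loss, including its leading constant.

\subsection{Related Work}

In \cite{Adler,Joh20}, threshold and look-ahead rules are shown to be optimal for hubs that form platoons from their own Poisson or i.i.d.\ arrivals. In \cite{Joh24}, the optimal rule for independent arrivals is used to build approximate policies for dependent ones. The model of \cite{GKLV}, in which the platoons come from outside, was later extended to platoons that accept several trucks \cite{Batch}. Correlated arrivals have been considered in an evaluation of platooning policies by reinforcement learning \cite{RL}.

The station is also a queue with admission control, a subject that goes back to Naor \cite{Naor}. When the rates are modulated or periodic, the optimal threshold depends on the environment or on time \cite{HW,YL}. Those results describe the optimal policy, and do not bound the loss from using a single threshold. In \cite{BE}, static policies are given constant-factor guarantees, but for Poisson arrivals and exponential services. In \cite{BBCD}, a constant-competitive algorithm is given for flow time plus rejection cost under adversarial arrivals. That algorithm keeps a counter of accumulated waiting and is not a threshold rule. We know of no earlier lower or upper bound on the ratio studied here.

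We borrow several ideas. The stack view of a queue is used in \cite{SSX}, and windows of length $\kappa$ appear in the pathwise analysis of \cite{AP}. Our quadratic prices and cubic potential are modelled on the optimal control of Brownian motion \cite{HT}. The randomized rule in Section~\ref{sec:bounded} is a form of random early detection \cite{FJ}.

\subsection{Model Novelty and Main Contributions}

We keep the costs, the actions and the Bernoulli($p$) trucks of \cite{GKLV}. We change one assumption: the platoons may form any stationary process of rate $q$ that is independent of the trucks. The threshold may be tuned to this process. With $\kappa$ denoting the cost of leaving alone, our results are the following.
\begin{itemize}
\item For fixed $p\le q$ and large $\kappa$, we construct a platoon process on which every fixed threshold costs at least $(1-o(1))(p(1-p)\kappa/4)^{1/4}$ times the optimum (Theorem~\ref{thm:lower}). The better policy uses only the queue length and one bit: whether a platoon has passed recently.
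\item No platoon process is asymptotically worse (Theorem~\ref{thm:upper}). The thresholds that give this guarantee have order at most $\kappa^{3/4}$. For Bernoulli platoons with $p=q$, the optimal threshold has order $\kappa^{1/2}$.
\item Dependence between headways (the times between platoons) is essential. With i.i.d.\ headways and $\kappa p(1-p)\ge1$, some fixed threshold is within a factor $9$ of the optimum (Theorem~\ref{thm:renewal}).
\item Randomization removes the growing loss. A memoryless rule that knows only $p$ and $\kappa$ costs at most four times the optimum plus two (Theorem~\ref{thm:soft}).
\end{itemize}

Section~\ref{sec:model} states the model. Section~\ref{sec:lower} gives the construction, and Section~\ref{sec:upper} proves that it is asymptotically the worst one. Section~\ref{sec:bounded} treats the cases of bounded loss, and Section~\ref{sec:conclusion} lists open questions.

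\section{Model and Control Problem Formulation}\label{sec:model}

Time is divided into slots $t=1,2,\dots$. Let $A_t,P_t\in\{0,1\}$ indicate the arrival of a truck and of a platoon. The $A_t$ are i.i.d.\ with mean $p\in(0,1)$. A \emph{platoon process of rate $q$} is a stationary sequence $(P_t)$ with mean $q\in(0,1)$, independent of $(A_t)$. Put
\[
\xi_t=A_t-P_t,\qquad \eta_t=A_t-p,\qquad S_t=\xi_1+\dots+\xi_t,\qquad S_0=0.
\]
We call $t$ an \emph{up-slot} if $\xi_t=1$ and a \emph{down-slot} if $\xi_t=-1$.

The station starts empty. After seeing $A_t$ and $P_t$, it sends at most $P_t$ trucks with the platoon and $u_t$ trucks alone. Let $x_t$ be the number that remain. The cost of the slot is $x_t+\kappa u_t$, where $\kappa\ge1$. Every policy satisfies
\begin{equation}\label{eq:dyn}
x_t+u_t\ge (x_{t-1}+\xi_t)^+ .
\end{equation}

\subsection{The Average Cost Problem}

For a policy $\pi$ and a horizon $N$, define
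\[
X=\E\sum_{t=1}^N x_t,\qquad U=\E\sum_{t=1}^N u_t,\qquad C=X+\kappa U,\qquad J(\pi)=\limsup_{N\to\infty}\frac CN .
\]
We use two benchmarks. Let $J^*$ be the infimum of $J(\pi)$ over possibly randomized policies that see only past and present arrivals and, as in \cite{GKLV}, dispatch at most one truck per slot. An \emph{informed policy} also knows the whole sequence $(P_t)$ in advance and may send any number of trucks alone. It does not know future truck arrivals. Let $J^-$ be the infimum over informed policies. By \eqref{eq:dyn}, each up-slot costs at least $1$, so
\begin{equation}\label{eq:trivial}
p(1-q)\le J^-\le J^* .
\end{equation}

For $m\in\{0,1,\dots,\infty\}$, the \emph{threshold policy} $\pi_m$ of \cite{GKLV} uses every platoon it can and sends a truck alone when the queue would exceed $m$. Its queue is
\[
z_t=\min\{m,(z_{t-1}+\xi_t)^+\},\qquad z_0=0 .
\]
This recursion is monotone and its input is stationary. Hence the expected cost of slot $t$ is nondecreasing in $t$ \cite{Loynes}, and the limit superior defining $J(\pi_m)$ is a limit. The \emph{price of a fixed threshold} is
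\[
R(p,q,\kappa)=\sup\ \inf_m \frac{J(\pi_m)}{J^*},
\]
where the supremum is over platoon processes of rate $q$.

Throughout, we write
\[
\sigma^2=p(1-p),\qquad g=\sigma\sqrt\kappa,\qquad \rho=\sqrt{g/2}=\big(p(1-p)\kappa/4\big)^{1/4},\qquad M=\big\lceil\sqrt{2g^3}\,\big\rceil .
\]
Thus $M=2\rho g+O(1)$ and $g^2/M\le\rho$. To keep track of errors, put $\lambda=\kappa^{1/16}$ and $\delta=\lambda^{-9}$. Then
\[
\rho=\Theta(\lambda^4),\qquad g=\Theta(\lambda^8),\qquad M=\Theta(\lambda^{12}),\qquad \kappa=\lambda^{16}.
\]
In Sections~\ref{sec:lower} and~\ref{sec:upper}, $\kappa$ is sufficiently large, and constants in $O(\cdot)$ depend only on $p$ and $q$.

We use Kingman's bound \cite{Kingman}: the supremum of a random walk started at $0$, whose i.i.d.\ steps have mean $-\mu<0$ and variance $v$, has expectation at most $v/(2\mu)$. This supremum has the stationary law of the recursion $Q\mapsto(Q+\text{step})^+$.

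\section{A Lower Bound for All Threshold Policies}\label{sec:lower}

Let $p\le q$. The construction alternates two kinds of traffic. In the first, platoons are regular but slightly too rare, so a high threshold stays full for a long time. In the second, long gaps are followed by enough platoons to clear the backlog, so a low threshold sends trucks alone needlessly. Put
\[
n=\lceil\kappa\rceil,\qquad \theta=\delta\kappa/2=\lambda^7/2,\qquad a=\lceil M/p\rceil,\qquad b=\lceil (pa+\theta)/(1-p)\rceil .
\]
The platoon process repeats a \emph{cycle} with three parts.
\begin{enumerate}
\item A \emph{steady phase} of $n^2$ slots, whose first $i$ slots contain exactly $\lfloor(p-\delta)i\rfloor$ platoons.
\item A sequence of $n$ \emph{blocks}. Each has $a$ slots without a platoon, followed by $b$ slots with a platoon in each.
\item A \emph{filler}, with a platoon in every slot.
\end{enumerate}
A block contains fewer than $p(a+b)+\theta+1$ platoons, and $n(\theta+1)<\delta n^2$. So the first two parts together have platoon rate below $p\le q$. Hence there is a real $e=O(n^2)$ such that a filler of mean length $e$ makes the rate exactly $q$. We take the filler lengths to be i.i.d.\ on $\{\lfloor e\rfloor,\lfloor e\rfloor+1\}$ with mean $e$. The position in the cycle is a finite irreducible Markov chain, which we start in its stationary law.

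Let $h=\lceil g\rceil+1$ and $c=\lceil2/p\rceil$. The policy $\pi^\circ$ uses every platoon it can. It sends a truck alone in slot $t$ exactly when $t$ is an up-slot, $x_{t-1}\ge h$, and a platoon passed in one of the previous $c$ slots. In other words, it switches its threshold off during a gap. It needs no advance information and dispatches at most one truck per slot. Table~\ref{tab:cycle} summarizes the next two lemmas, in which we condition on the platoon sequence.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Part of the cycle & Lower bound for $\pi_m$, $m\le M$ & Upper bound for $\pi^\circ$\\
\midrule
Steady phase & $n^2m$ & $n^2g$\\
Blocks & $n^2(M-m)$ & $n^2g$\\
\bottomrule
\end{tabular}
\caption{Leading terms of the expected cost per cycle.}\label{tab:cycle}
\end{table}

\begin{lemma}\label{lem:bad}
For every $m\in\{0,1,\dots,\infty\}$, the expected cost of $\pi_m$ in each complete cycle is at least $(1-O(1/\lambda))\,n^2M$.
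\end{lemma}

\begin{proof}
Let $m'=\min\{m,M\}$. In the first $a$ slots of a block, $pa\ge M$ trucks arrive on average, and at most $m$ can stay. So the expected cost of trucks leaving alone during the blocks is at least $n\kappa(M-m')$.

Now count slots and the sums $S_i$ from the start of the steady phase. The deficit $d_i=(m'-z_i)^+$ satisfies $d_0\le M$ and $d_i\le(d_{i-1}-\xi_i)^+$. Therefore
\[
d_i\le\max\Big\{M-S_i,\ \max_{0\le k\le i}(S_k-S_i)\Big\}.
\]
In this phase, $S_i-S_k\ge\sum_{k<j\le i}(\eta_j+\delta)-1$. It follows that
\[
d_i\le 1+(M-\delta i/2)^+ +\max_{0\le k\le i}\sum_{k<j\le i}(-\eta_j-\delta/2).
\]
By Kingman's bound, the last term has mean at most $\sigma^2/\delta=O(\lambda^9)$. The middle terms sum over $i$ to at most $M^2/\delta=O(n^2\lambda)$. So the expected waiting cost of the steady phase is at least $n^2(m'-O(\lambda^9))$. Adding the two costs gives at least $n\kappa M-O(n^2\lambda^9)$.
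\end{proof}

\begin{lemma}\label{lem:good}
The expected cost of $\pi^\circ$ in each sufficiently late cycle is at most $(1+O(1/\lambda))\,2n^2g$.
\end{lemma}

\begin{proof}
\textbf{The backlog.} Let $\Delta$ be the sum of $\xi_t$ over a block. These sums are i.i.d., with mean at most $-\theta$ and variance $O(M)$. Define an auxiliary variable $Q$ that equals the queue at the start of the first complete cycle and is updated after each block by $Q\leftarrow(Q+\Delta+\theta/2)^+$. Its initial value is bounded, so its mean converges to the stationary mean. By Kingman's bound, $\E Q=O(M/\theta)=O(\lambda^5)$ in all late cycles.

We claim that every complete cycle starts with queue at most $Q$. Suppose that this holds for one cycle. Every slot of the steady phase has a platoon among its previous $c$ slots, so $x_t\le Q+h$ throughout that phase. Within a block, all up-slots precede all down-slots. So if a block starts with queue $x^{\rm in}$, then after $i$ of its slots the queue is at most
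\begin{equation}\label{eq:block}
\big(x^{\rm in}+\text{sum of $\xi$ over these $i$ slots}\big)^+ .
\end{equation}
By induction on $j$, the queue after block $j$ is at most $Q+(h-j\theta/2)^+$, with the updated value of $Q$. Since $n\theta/2\ge h$ and the filler has no up-slots, the claim follows. In particular, $x^{\rm in}\le Q+h$ for every block.

\medskip\noindent
\textbf{The steady phase.} Let $\psi(x)=(gx^2-x^3/3)/\sigma^2$ for $x\le g$, and continue $\psi$ linearly with slope $\kappa$ for $x\ge g$. Then $\psi\ge0$, $\psi'\le\kappa$, $\psi'\le0$ on $(-\infty,0]$, and $\psi''(x)=2(g-x)^+/\sigma^2$. Count slots from the start of the phase and put
\[
\tilde x_i=x_i+\lfloor(p-\delta)i\rfloor-(p-\delta)i\ \in(x_i-1,x_i].
\]
Let $\omega_i$ indicate that a platoon passes and finds no truck. Then
\[
\tilde x_i=\tilde x_{i-1}+\eta_i+\delta+\omega_i-u_i .
\]
If $\omega_i=1$, then $\tilde x_i\le0$. If $u_i=1$, then $\tilde x_i\ge g$. In all cases,
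\[
\psi(\tilde x_i)+\kappa u_i\le\psi(\tilde x_{i-1}+\eta_i+\delta)\le\psi(\tilde x_{i-1}+\eta_i)+\kappa\delta .
\]
Since $\psi''$ is $(2/\sigma^2)$-Lipschitz and $\E|\eta_i|^3\le\sigma^2$, Taylor's formula gives $\E\psi(x+\eta_i)\le\psi(x)+(g-x)^++1$ for every real $x$. Also,
\[
x_{i-1}+(g-\tilde x_{i-1})^+\le\max\{x_{i-1},g+1\}\le Q+h.
\]
Therefore
\[
\E\big[x_{i-1}+\kappa u_i+\psi(\tilde x_i)-\psi(\tilde x_{i-1})\big]\le \E Q+h+\kappa\delta+1=g+O(\lambda^7).
\]
We sum over $i$ and use $\psi\ge0$, $\psi(\tilde x_0)\le\kappa Q$ and $x_{n^2}\le Q+h$. The phase costs at most $n^2(g+O(\lambda^7))$.

\medskip\noindent
\textbf{The blocks and the filler.} Trucks leave alone only in the first $c$ slots of a block, at a cost of at most $c\kappa$. The mean of the sum in \eqref{eq:block} rises with slope $p$ to $pa\le M+1$ and then falls with slope $1-p$. Its positive part, summed over the block, is at most
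\[
\frac{M^2}{2p}+\frac{M^2}{2(1-p)}+O(M)=\frac{M^2}{2\sigma^2}+O(M)=g\kappa+O(M).
\]
The initial queue and the deviations from the mean add at most $(a+b)(\E Q+h+\sqrt{a+b})=O(\lambda^{20})$. As $g\kappa=\Theta(\lambda^{24})$, the $n$ blocks cost at most $(1+O(1/\lambda))n^2g$. The filler has $O(n^2)$ slots and queue at most $Q$, so it costs $O(n^2\lambda^5)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $0<p\le q<1$. For every sufficiently large $\kappa$, there is a platoon process of rate $q$, driven by a finite irreducible Markov chain, such that
\[
J(\pi_m)\ge\big(1-O(\kappa^{-1/16})\big)\,\rho\,J(\pi^\circ)\qquad\text{for all }m\in\{0,1,\dots,\infty\}.
\]
\end{theorem}

\begin{proof}
Divide the bounds of Lemmas~\ref{lem:bad} and~\ref{lem:good} by the mean cycle length, and use $M/(2g)\ge\rho$.
\end{proof}

\section{The Matching Upper Bound}\label{sec:upper}

In this section we fix the platoon sequence, a horizon $N$, and an informed policy $\pi$ with variables $x_t,u_t$ and totals $X,U,C$. Expectations are over the trucks and over any random choices. We average over the platoon process only at the end.

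\subsection{Comparison of Policies}

For an integer $L\ge1$, let
\[
Y^L_t=\max\{S_t-S_s:\ \max(0,t-L)\le s\le t\}.
\]

\begin{lemma}\label{lem:window}
We have $Y^L_t\le x_t+\sum_{t-L<k\le t}u_k$, where $u_k=0$ for $k\le0$. Hence $\sum_{t\le N}\E Y_t^L\le X+LU$.
\end{lemma}

\begin{proof}
By \eqref{eq:dyn}, $S_t-S_s\le x_t-x_s+\sum_{s<k\le t}u_k$, and $x_s\ge0$.
\end{proof}

The next lemma allows the threshold to be random. It may be drawn once, or afresh in each slot.

\begin{lemma}\label{lem:solo}
Let $m_1,m_2,\dots$ be nonnegative random integers, jointly independent of the arrivals and of $\pi$, with $\Pr(m_t<k)=f(k)$ for all $t$ and all $k\ge1$. Consider a station with queue $z_t$ that uses every platoon it can, and sends a truck alone exactly in the up-slots with $z_{t-1}\ge m_t$. The expected number $V$ of trucks that it sends alone in $N$ slots satisfies
\[
V\le 2U+\sigma^2\sum_{t=1}^N\E f(x_{t-1}+1)+\E x_N .
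\]
\end{lemma}

\begin{proof}
Let $\ell_t$ indicate that this station sends a truck alone, and put $\Phi_t=(z_t-x_t)^+$. By \eqref{eq:dyn}, we always have $\Phi_t\le\Phi_{t-1}+u_t$. If $\ell_t=1$ and $x_{t-1}<m_t$, then $z_t=z_{t-1}>x_{t-1}$ and $x_t\ge x_{t-1}+1-u_t$, so $\Phi_t\le\Phi_{t-1}-1+u_t$. Thus
\[
\ell_t+\Phi_t-\Phi_{t-1}\le u_t+\ind\{\xi_t=1,\ x_{t-1}\ge m_t\}.
\]
For $i\in\{0,1\}$, let $\Sigma_i$ be the sum of $\E f(x_{t-1}+1)$ over the slots $t\le N$ with $P_t=i$. Since $A_t$ is independent of $x_{t-1}$, summing gives $V\le U+p\Sigma_0$.

Next, let $F(x)=\sum_{k=1}^xf(k)$. As $f$ is nondecreasing with values in $[0,1]$, \eqref{eq:dyn} gives
\[
F(x_t)-F(x_{t-1})\ge \xi_t\,f(x_{t-1}+1)-u_t .
\]
Summing and taking expectations, we obtain $p\Sigma_0\le(1-p)\Sigma_1+U+\E x_N$. Hence
\[
p\Sigma_0=(1-p)\,p\Sigma_0+p\cdot p\Sigma_0\le\sigma^2(\Sigma_0+\Sigma_1)+U+\E x_N .\qedhere
\]
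\end{proof}

The sharp constant requires one more fact: while the station is congested, the randomness of the trucks alone costs about $g$ per slot, whatever the platoon timetable. We prove this by duality, assigning to each waiting truck a random price in $[0,\kappa]$ that falls by at most $1$ per slot on average.

\begin{lemma}\label{lem:price}
Let $g\ge1$, and let $\eta$ have the law of $\eta_1$. There is a random variable $W\in[0,g]$, independent of $\eta$, such that $W'=\min\{g,(W-\eta)^+\}$ has the same law as $W$. The prices $y=(g^2-W^2)/\sigma^2$ and $y'=(g^2-W'^2)/\sigma^2$ lie in $[0,\kappa]$ and satisfy
\[
\E[y'\mid W]\ge y-1,\qquad \E[y'\eta]\ge g-3 .
\]
\end{lemma}

\begin{proof}
The transition $W\mapsto W'$ is continuous on a compact interval, so it has an invariant law. The first inequality follows from $W'^2\le(W-\eta)^2$.

Write $W-\eta=W'-\alpha+\beta$, where $\alpha=(\eta-W)^+$ and $\beta=(W-\eta-g)^+$. Both lie in $[0,1]$. If $\alpha>0$ then $W'=0$, and if $\beta>0$ then $W'=g$. We equate the first three moments of the two sides and use invariance:
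\begin{align*}
\E\alpha&=\E\beta=:\gamma,\\
\sigma^2&=2g\gamma+\E\alpha^2+\E\beta^2,\\
3\sigma^2\,\E W-\E\eta^3&=\E[(g+\beta)^3-g^3]-\E\alpha^3\ge(3g^2-1)\gamma .
\end{align*}
The second line gives $\sigma^2/(2g+2)\le\gamma\le\sigma^2/(2g)$. Since $|\E\eta^3|\le\sigma^2$, the third line gives $3\E W\ge\frac32(g-1)-1$. So $2\E W\ge g-2$.

Let $W'_0$ and $W'_1$ be the values of $W'$ when $\eta=-p$ and $\eta=1-p$. Then $\E[y'\eta]=\E[W_0'^2-W_1'^2]$. Put $\beta_0=(W+p-g)^+$, so that $\E\beta_0=\gamma/(1-p)\le p/(2g)$. We have
\[
W_0'^2=(W+p)^2-\beta_0(2g+\beta_0),\qquad W_1'^2\le(W+p-1)^2 .
\]
Therefore $\E[y'\eta]\ge2\E W+2p-1-(2g+1)p/(2g)\ge2\E W-1\ge g-3$.
\end{proof}

\subsection{Congested Slots}

Put
\[
H=\lceil\lambda^9\rceil,\qquad L=\lfloor\lambda^{15}\rfloor,\qquad K=\lceil\lambda^{19}\rceil,\qquad Y_t=Y_t^L .
\]
Define a deterministic fluid queue by $D_0=0$ and $D_t=(D_{t-1}+p+\delta-P_t)^+$. A \emph{run} is a maximal interval of $\{1,\dots,N\}$ on which $D_t>0$. It is \emph{long} if it has at least $K$ slots. Let $\cL$ be the union of the long runs, and let
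\[
\cB=\{1\le t\le N:\E Y_t>H\},\qquad \cG=\cL\setminus\cB,\qquad X_\cG=\sum_{t\in\cG}\E x_t .
\]
The three sets depend only on the platoon sequence. Lemma~\ref{lem:window} gives $\sum_t\E Y_t\le C$, so $|\cB|\le C/H$.

\begin{lemma}\label{lem:long}
We have $g|\cL|\le X_\cG+\kappa U+O(C/\lambda)$.
\end{lemma}

\begin{proof}
Draw $W_0$ from the invariant law of Lemma~\ref{lem:price}, independently of everything else. If $t-1\in\cB$, put $W_t=W_{t-1}$. Otherwise put $W_t=\min\{g,(W_{t-1}-\eta_t)^+\}$. Let $y_t=(g^2-W_t^2)/\sigma^2$. All $y_t$ have the same mean $\bar y\in[0,\kappa]$.

On a long run with last slot $t_1$, put $\varphi_t=\min\{1,(t_1+1-t)/\lambda^{17}\}$. Put $\varphi_t=0$ outside $\cL$, including at $t=N+1$. Then $\varphi_t-\varphi_{t+1}\le\lambda^{-17}$ for all $t$, and $\sum_t\varphi_t\ge(1-\lambda^{-2})|\cL|$. We estimate $Z=\E\sum_{t\le N}\varphi_ty_t\xi_t$ from both sides.

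By \eqref{eq:dyn} and summation by parts,
\[
Z\le\kappa U+\E\sum_{t\le N}x_t(\varphi_ty_t-\varphi_{t+1}y_{t+1}).
\]
The bracket equals $\varphi_t(y_t-y_{t+1})+(\varphi_t-\varphi_{t+1})y_{t+1}$. Given $W_0$ and the history up to slot $t$, its mean is at most $\ind\{t\in\cG\}+1/\lambda$. Since this history determines $x_t$,
\begin{equation}\label{eq:Zup}
Z\le\kappa U+X_\cG+C/\lambda .
\end{equation}

For the other side, write $\xi_t=\eta_t+(p-P_t)$. The mean of $y_t\eta_t$ is $0$ if $t-1\in\cB$, and at least $g-3$ otherwise. On a run, the partial sums of $p+\delta-P_t$ from its first slot are the values $D_t>0$, and $\varphi$ is nonincreasing and nonnegative. Summation by parts on each long run gives $\sum_t\varphi_t(p+\delta-P_t)\ge0$. Hence
\begin{equation}\label{eq:Zlow}
Z\ge(g-3)\big((1-\lambda^{-2})|\cL|-|\cB|\big)-\bar y\delta|\cL|\ge(1-O(1/\lambda))\,g|\cL|-O(C/\lambda).
\end{equation}
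Combine \eqref{eq:Zup} and \eqref{eq:Zlow}, and use $X_\cG+\kappa U\le C$.
\end{proof}

\begin{lemma}\label{lem:short}
For every $m$, the queue of $\pi_m$ satisfies $\sum_{t\le N,\,t\notin\cL}\E z_t=O(\lambda^3C+N)$.
\end{lemma}

\begin{proof}
Let $t\notin\cL$. There is an $s\ge0$ with $t-K<s\le t$ and $D_s=0$. Then $\sum_{s-j<k\le s}(p-P_k)\le-\delta j$ for every $j\le s$. Hoeffding's inequality gives $\Pr(S_s>S_{s-j})\le e^{-2\delta^2j}$. Moreover,
\[
z_t\le\max_{0\le k\le t}(S_t-S_k)\le Y^{2K}_t+\sum_{K<j\le s}(S_s-S_{s-j})^+ .
\]
Since $\delta^2K\ge\lambda$, the last sum has mean at most
\[
\sum_{j>K}je^{-2\delta^2j}=O(\delta^{-4}e^{-\lambda})=O(1).
\]
By Lemma~\ref{lem:window}, $\sum_t\E Y_t^{2K}\le X+2KU=O(\lambda^3C)$.
\end{proof}

We now charge the waiting cost of a threshold policy to $X_\cG+\kappa U$, and the cost of its lone departures to $X-X_\cG$. These two parts of $C$ are disjoint, which is why no factor of two is lost.

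\begin{theorem}\label{thm:upper}
Fix $p,q\in(0,1)$, and let $m$ be uniform on $\{2H+1,\dots,2H+M\}$. As $\kappa\to\infty$, uniformly over platoon processes of rate $q$,
\[
\E_m J(\pi_m)\le\big(1+O(\kappa^{-1/16})\big)\,\rho\,J^- .
\]
Consequently, for $p\le q$,
\[
R(p,q,\kappa)=\big(1+O(\kappa^{-1/16})\big)\Big(\frac{p(1-p)\kappa}{4}\Big)^{1/4}.
\]
\end{theorem}

\begin{proof}
\textbf{Waiting.} We have $\E m=M/2+O(H)=(\rho+O(\lambda))g$. Using $z_t\le m$ on $\cL$ and Lemma~\ref{lem:short} elsewhere,
\begin{equation}\label{eq:wait}
\sum_{t\le N}\E z_t\le(\rho+O(\lambda))\,g|\cL|+O(\lambda^3C+N).
\end{equation}

\noindent
\textbf{Lone departures.} Consider a reference policy that uses every platoon it can and, in the slots $t\equiv j\pmod L$, sends all remaining trucks alone. Its queue in slot $t$, before any such clearing, is at most $Y_t\le L$. For the best choice of $j$, it sends alone at most $L^{-1}\sum_t\E Y_t\le C/L$ trucks in expectation.

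Apply Lemma~\ref{lem:solo} with this reference policy in place of $\pi$, and with $m_t=m$ for all $t$. Here $f(x+1)\le(x-2H)^+/M$ and $\kappa\sigma^2/M\le\rho$. We obtain
\[
\kappa V\le O(\lambda C)+\rho\sum_{t\le N}\E(Y_t-2H)^++\kappa L .
\]
The variable $Y_t$ depends on at most $L$ of the $A_k$ and changes by at most $1$ with each. By the Efron--Stein inequality, its variance is at most $L$. For $t\in\cG$ we have $\E Y_t\le H$, so the inequality $(v-H)^+\le v^2/(4H)$ with $v=Y_t-\E Y_t$ gives
\[
\E(Y_t-2H)^+\le L/(4H)=O(g/\lambda^2).
\]
For the other slots, Lemma~\ref{lem:window} gives
\[
\sum_{t\notin\cG}\E Y_t\le X-X_\cG+LU\le X-X_\cG+C/\lambda.
\]
Therefore
\begin{equation}\label{eq:alone}
\kappa V\le\rho(X-X_\cG)+O(\lambda^2)\,g|\cL|+O(\lambda^3C)+\kappa L .
\end{equation}

\noindent
\textbf{Total cost.} Add \eqref{eq:wait} and \eqref{eq:alone} and apply Lemma~\ref{lem:long}. The expected cost of $\pi_m$ over $N$ slots, averaged over $m$, is at most
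\[
\rho(X_\cG+\kappa U)+\rho(X-X_\cG)+O(\lambda^3C+N)+\kappa L=(\rho+O(\lambda^3))C+O(N)+\kappa L .
\]
The constants do not depend on the platoon sequence. Average over that sequence, divide by $N$ and let $N\to\infty$. Since each $J(\pi_m)$ is a limit, we get $\E_mJ(\pi_m)\le(\rho+O(\lambda^3))J(\pi)+O(1)$. Take the infimum over $\pi$ and absorb the last term using \eqref{eq:trivial}. The formula for $R$ follows from this bound, Theorem~\ref{thm:lower} and $J^-\le J^*\le J(\pi^\circ)$.
\end{proof}

\section{Cases with Bounded Loss}\label{sec:bounded}

The results of this section are not asymptotic. The queue of any policy rises by at most one per slot, so $\sum_{t\le N}x_t\ge x_N^2/2$. Hence $\E x_N=o(N)$ whenever $J(\pi)<\infty$, and the last term in Lemma~\ref{lem:solo} does not affect average costs.

Apply that lemma with the constant threshold $m=\lceil g^2\rceil$, for which $f(x+1)\le x/g^2$. It gives $\kappa V\le2\kappa U+X+o(N)$. Thus
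\begin{equation}\label{eq:big}
\text{the average cost of lone departures under $\pi_{\lceil g^2\rceil}$ is at most $2J^-$.}
\end{equation}
This already settles the case $p>q$. By \eqref{eq:dyn}, $U\ge N(p-q)-\E x_N$, so $J^-\ge\kappa(p-q)$. Since $\lceil g^2\rceil\le2\kappa$, we obtain
\[
R(p,q,\kappa)\le2+\frac{2}{p-q}\qquad\text{for }p>q .
\]

\subsection{Independent Headways}

\begin{theorem}\label{thm:renewal}
Suppose that the platoon process is a stationary renewal process and that $\kappa p(1-p)\ge1$. Then $J(\pi_m)\le9J^-$ for some finite $m$.
\end{theorem}

\begin{proof}
Starting at the end of a slot with a platoon, let $T_k\in\{0,1,\dots,\infty\}$ be the number of slots that $S$ needs to fall by $k$. By the renewal property, its law does not depend on the past. Since $T_k\ge k$, we may define
\[
m_0=\min\{k\ge1:\Pr(T_k\ge\kappa)\ge1/2\},\qquad m=\min\{m_0,\lceil g^2\rceil\}.
\]
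Then $\Pr(T_{m-1}<\kappa)>1/2$.

Run $\pi_m$ so that platoons take the newest truck and lone departures are made by the oldest. This does not change the cost. Only trucks that arrive in up-slots incur any cost, and these arrive at rate $\nu=p(1-q)$. Tag such a truck, arriving in slot $s$, and put $r_k=1+S_{s+k}-S_s$. While the truck is present, $r_k$ is its rank among the waiting trucks, counted from the newest. Let
\[
w=\min\{k\ge0:r_k=0\},\qquad \tau=\min\{k\ge0:r_k\in\{0,m+1\}\}.
\]
The truck waits $\tau$ slots, and it leaves alone exactly when $r_\tau=m+1$. By stationarity, the law of $(r_k)$ given $\xi_s=1$ does not depend on $s$.

\medskip\noindent
\textbf{A lower bound on $J^-$.} Let $L\ge1$ be any integer. Consider the up-slots $s\in(t-L,t]$ whose trucks have $w>t-s$. Their values $S_s$ are distinct and lie in $(S_t-Y_t^L,S_t]$, so there are at most $Y_t^L$ of them. Summing over $t$ and using Lemma~\ref{lem:window}, we get $(N-L)\nu\,\E\min\{w,L\}\le X+LU$. Linear interpolation between $L=\lfloor\kappa\rfloor$ and $L=\lceil\kappa\rceil$ yields
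\begin{equation}\label{eq:ski}
J^-\ge\nu\,\E\min\{w,\kappa\}.
\end{equation}

\noindent
\textbf{Waiting.} We claim that, after any history in which the truck is still present, its expected remaining stay is at most $6\kappa$. Divide the stay into attempts. An attempt first lasts until the next down-slot, and then for $\lfloor\kappa\rfloor$ more slots. It ends early if the truck leaves.

The first part contains at most $m$ up-slots and at most one down-slot. In expectation it therefore contains at most $m/p$ slots without a platoon and at most $1/(1-p)$ slots with one. So an attempt has mean length at most
\[
\frac mp+\frac1{1-p}+\kappa\le2\kappa+\frac1{\sigma^2}\le3\kappa .
\]
If the truck is present after the first part, then a platoon has just passed and its rank is at most $m-1$. It then leaves in the second part with probability greater than $1/2$. This proves the claim. Applying it after $\lfloor\kappa\rfloor$ slots and using $\tau\le w$, we get
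\[
\E\tau\le\E\min\{w,\kappa\}+6\kappa\Pr(w>\kappa)\le7\,\E\min\{w,\kappa\}.
\]
By \eqref{eq:ski}, the average waiting cost is at most $7J^-$.

\medskip\noindent
\textbf{Lone departures.} If $m=\lceil g^2\rceil$, these cost at most $2J^-$ by \eqref{eq:big}. Otherwise $m=m_0$. If $r_\tau=m+1$, then $r_k\ge m$ from then until the end of the next slot with a platoon. So $w\ge\kappa$ with conditional probability at least $1/2$. Hence
\[
\kappa\Pr(r_\tau=m+1)\le2\kappa\Pr(w\ge\kappa)\le2\,\E\min\{w,\kappa\},
\]
and \eqref{eq:ski} again gives the bound $2J^-$.
\end{proof}

\subsection{A Threshold Redrawn in Every Slot}

Theorem~\ref{thm:lower} holds for every $m$, so drawing a threshold once at random does not help. Drawing it afresh in each slot does. Let $f(k)=\min\{1,k/g^2\}$. The policy $\pi^{\rm soft}$ uses every platoon it can, and in an up-slot it sends the new truck alone with probability $f(z_{t-1}+1)$, where $z_t$ is its queue.

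\begin{theorem}\label{thm:soft}
For every platoon process and every $\kappa\ge1$, we have $J(\pi^{\rm soft})\le4J^-+2$.
\end{theorem}

\begin{proof}
Fix the platoon sequence and an informed policy $\pi$. Lemma~\ref{lem:solo} with i.i.d.\ thresholds gives
\begin{equation}\label{eq:softV}
\kappa V\le2\kappa U+X+N+\kappa\,\E x_N\le2C+N+\kappa\,\E x_N .
\end{equation}
It remains to bound the waiting cost. We have $V=p\sum_{t:P_t=0}\E f(z_{t-1}+1)$. The queue stays below $g^2$, so $z_{t-1}\le g^2f(z_{t-1}+1)$. Therefore
\[
p\sum_{t:P_t=0}\E z_{t-1}\le g^2V .
\]
Every decrease of the queue from level $k$ is matched by an earlier increase to level $k$. Since $k(1-f(k))\le g^2f(k)$, this gives
\[
(1-p)\sum_{t:P_t=1}\E z_{t-1}\le p\sum_{t:P_t=0}\E\big[(z_{t-1}+1)(1-f(z_{t-1}+1))\big]\le g^2V .
\]
Together, the two bounds give $\sum_{t\le N}\E z_{t-1}\le g^2V/\sigma^2=\kappa V$. So the cost of $\pi^{\rm soft}$ over $N$ slots is at most $2\kappa V+g^2$. Insert \eqref{eq:softV}, average over the platoon sequence, divide by $N$ and let $N\to\infty$.
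\end{proof}

\section{Conclusion and Future Research}\label{sec:conclusion}

We have measured how far the threshold theorem of \cite{GKLV} extends beyond Bernoulli platoons, with the trucks still Bernoulli. For i.i.d.\ headways and $\kappa p(1-p)\ge1$, it holds up to a factor $9$. For general stationary platoons and fixed $p\le q$, it fails by a factor asymptotic to $(p(1-p)\kappa/4)^{1/4}$, and by no more. A threshold that is redrawn in every slot avoids this growth.

Several questions remain. Our worst-case process depends on $\kappa$ and has order $\kappa^2$ states, and it would be useful to know the price for modulating chains with a fixed number of states. The formula for $R$ is asymptotic and our error term decays slowly, so it gives little information for moderate $\kappa$. We have not tried to optimize the constants $9$ and $4$. Finally, one could ask for the sharp price when the trucks, and not only the platoons, are correlated.

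\end{document}
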